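# Unconditionally stable Radau sweeps and global convergence of a two-level PFASST scheme for monotone parabolic problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectral deferred corrections (SDC) and the parallel full approximation scheme in space and time (PFASST) solve collocation problems by replacing the dense quadrature matrix $Q$ with a lower triangular matrix $Q_\Delta$. We determine the sign pattern of the upper triangle of $Q$ for $M$ right Radau nodes and use it to construct an explicit $Q_\Delta$ for every $M\ge2$. With this sweep, SDC converges for every continuous monotone right-hand side, every step size and every initial guess. For strongly monotone, Lipschitz continuous parabolic problems, we then prove global convergence of a two-level PFASST scheme. It uses one such sweep per iteration and a linear coarse level that corrects only the end values of the time steps. If the coarse mesh width is $O(\sqrt{\Delta t})$, the contraction factor is at most $1-c/\log^2M$, independently of the number of steps, the step sizes and the fine mesh. The order $\log^2M$ is optimal in the following sense: no real triangular sweep that is stable for all norm-preserving linear problems with time-dependent coefficients does better in the stiff limit, if its transient growth is polynomial in $M$. The implicit Euler and LU sweeps lack this stability for large $M$.

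## 1. Introduction

Once parallelization in space has saturated, further processors can be used only if several time steps are computed at once. Parareal [18] does this by coupling an accurate parallel integrator with a cheap serial one. Minion [19] replaced the accurate integrator by single sweeps of spectral deferred corrections (SDC) [6]. Adding coarsening in space led Emmett and Minion to PFASST [7].

An SDC sweep is a Richardson step for a collocation problem, preconditioned by a lower triangular approximation $Q_\Delta$ of the quadrature matrix $Q$ [13]. It therefore requires only solves of implicit Euler type, even for nonlinear problems. The original choice of $Q_\Delta$ is the rectangle rule, for which computations show divergence in the stiff limit when there are many nodes [22]. The LU sweep [12, 25] and the stiff diagonal sweeps of [5] are designed to make this limit nilpotent. For nonlinear problems, SDC and its multi-level version are known to converge when the step size times the Lipschitz constant is small [14]. For diffusion this means $\Delta t\lesssim\Delta x^2$.

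Bolten, Moser and Speck [1] identified linear two-level PFASST as a multigrid method. They later proved its convergence in the non-stiff and stiff limits [2], and error bounds for the Dahlquist equation were derived in [9]. Nonlinear results are available for Parareal [8, 17]. The recent analysis in [17] treats semilinear parabolic equations with an exact fine propagator and small coarse steps.

The outlook of [1] asks for a rigorous convergence analysis and for a treatment of nonlinear problems. It also names the obstacle: no usable structure of $Q$ and $Q_\Delta$ was known. The goal of this work is to supply that structure for $M$ right Radau nodes. It leads to a new matrix $Q_\Delta$, which we call the *reflected sweep*, and to three results.

1. SDC with the reflected sweep converges for all continuous monotone problems, without a step size restriction. On a single step, the rate depends on $M$ only (Theorem 1).
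2. For strongly monotone, Lipschitz continuous parabolic problems, two-level PFASST with one reflected sweep and a linear coarse correction of the end values converges from any initial guess. It needs $O(\kappa\eta\log^2M)$ iterations per digit, where $\kappa$ measures the ellipticity and $\eta$ the quality of the coarse space. The bound does not otherwise depend on the time grid or the mesh (Theorem 2).
3. Among all real triangular sweeps that are stable for time-dependent, norm-preserving linear problems and have polynomially bounded transients, the order $\log^2M$ is optimal in the stiff limit (Theorem 3).

To our knowledge, no earlier SDC sweep has been proved to converge for all monotone problems and all $M$, and no nonlinear convergence rate independent of the time grid and the mesh has been published for a PFASST scheme. Our convergence results concern the components just listed, not the default components of existing codes.

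Several ingredients are borrowed. Triangular preconditioners that reproduce the skew-symmetric part of a matrix are due to Krukier and coworkers [15]. Their nonlinear counterpart is the preconditioned proximal point method [11, 3]. Our energy identity rests on algebraic stability, and the proof of Lemma 6 is modelled on the passage from AN-stability to algebraic stability in [4]. The logarithm is related to the one in triangular truncation [16].

In Section 2 we fix the notation and state the algorithm. Section 3 describes the structure of $Q$ and constructs the sweep. Convergence is proved in Section 4 and optimality in Section 5. We close with an outlook in Section 6.

## 2. The Scheme and its Components

### 2.1 Preliminaries and Notation

Let $H$ be $\mathbb R^N$ with any inner product $(\cdot,\cdot)$ and norm $|\cdot|$, for example a finite element space with the $L^2$ product. We consider
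$$u'+F(t,u)=0,\qquad u(0)=u_0 .$$
Throughout, $F(t,\cdot)$ is continuous and monotone, that is, $(F(t,x)-F(t,y),x-y)\ge0$. The time grid $0=t_0<\dots<t_L$ is arbitrary, and $\Delta t_l=t_l-t_{l-1}$.

Let $M\ge2$, and let $P_n$ be the Legendre polynomials on $[0,1]$ with $P_n(1)=1$. The right Radau nodes $0<\tau_1<\dots<\tau_M=1$ are the zeros of $P_M-P_{M-1}$. With their Lagrange polynomials $\ell_j$, put
$$q_{ij}=\int_0^{\tau_i}\ell_j,\qquad w_j=q_{Mj},\qquad Q=(q_{ij}),\qquad W=\operatorname{diag}(w_j).$$
The weights are positive and sum to one, and the rule is exact up to degree $2M-2$.

Matrices of size $M\times M$ act on the node index of vectors in $H^M$. We write $\langle x,y\rangle=\sum_m(x_m,y_m)$, $\|x\|^2=\langle x,x\rangle$ and $\|x\|_S^2=\langle Sx,x\rangle$. Matrix norms are spectral norms, and $\mathbf 1$ is the vector of ones. The letters $c,C$ and the constants hidden in $\lesssim$ and $\asymp$ are positive and absolute.

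The interior Radau nodes are the Gauss nodes of the Jacobi weight $1-t$. Write $\tau_j=\sin^2(\varphi_j/2)$ with $\varphi_j\in(0,\pi]$, and set $\varphi_0=0$ and $\bar j=M+1-j$. The standard estimates for Jacobi zeros and Christoffel numbers [21, Theorems 9.22 and 6.3.28] state that $\varphi_j-\varphi_{j-1}\asymp1/M$ and $w_j\asymp j\bar j/M^3$. Consequently,
$$\tau_j\asymp\frac{j^2}{M^2},\qquad 1-\tau_j\asymp\frac{(M-j)^2}{M^2},\qquad|\tau_j-\tau_i|\asymp\frac{|j-i|\,(i+j)(\bar i+\bar j)}{M^3}.\tag{1}$$

We absorb the weights into the right-hand side by setting
$$B=QW^{-1},\qquad \mathcal F_l(U)_m=\Delta t_l\,w_m\,F(t_{l-1}+\tau_m\Delta t_l,\,U_m).$$

**Definition 1.** The *composite collocation problem* asks for stage values $U_l\in H^M$ and interface values $V_l\in H$ such that $V_1=u_0$ and, for $l=1,\dots,L$,
$$U_l+B\Phi_l=V_l\mathbf 1,\qquad \Phi_l=\mathcal F_l(U_l),\qquad V_{l+1}=V_l-\mathbf 1^T\Phi_l .\tag{2}$$

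This is the Radau IIA method. The last row of $B$ is $\mathbf 1^T$, so $V_{l+1}=U_{l,M}$. Unique solvability is classical and is recalled after Lemma 1.

### 2.2 Spectral Deferred Corrections

Let $Q_\Delta$ be real and lower triangular, and put
$$B_\Delta=Q_\Delta W^{-1},\qquad S=B_\Delta-B .$$
Given an initial value $V$ and old right-hand sides $\Phi_l^k$, one sweep on step $l$ computes
$$U_l^{k+1}+B_\Delta\Phi_l^{k+1}=V\mathbf 1+S\Phi_l^k,\qquad\Phi_l^{k+1}=\mathcal F_l(U_l^{k+1}),\qquad Z_l^{k+1}=V-\mathbf 1^T\Phi_l^{k+1}.\tag{3}$$
If $Q_\Delta$ has a positive diagonal, this amounts to $M$ uniquely solvable implicit Euler equations. The initial guess $\Phi_l^0\in H^M$ is arbitrary.

The choice $V=Z_{l-1}^{k+1}$, with $Z_0^{k+1}=u_0$, gives the serial approximative *block Gauss–Seidel iteration* of [1], with the end value computed by quadrature. For $L=1$ it is plain SDC.

### 2.3 The PFASST algorithm

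Let $A$ be a self-adjoint, positive definite operator on $H$, such as a multiple of the negative discrete Laplacian. Write $|x|_A^2=(Ax,x)$, and likewise for $A^{-1}$. For each step choose a coarse subspace $H_l\subset H$. The coarse implicit Euler step $G_lx\in H_l$ is defined by
$$(G_lx,y)+\Delta t_l(AG_lx,y)=(x,y)\qquad\text{for all }y\in H_l .$$
Starting from arbitrary $\Phi_l^0$ and $V_l^0$, one iteration has two parts.

1. *Fine level, in parallel.* On every step $l$, perform one sweep (3) with $V=V_l^k$.
2. *Coarse level, in serial.* Set $V_1^{k+1}=u_0$ and
$$V_{l+1}^{k+1}=Z_l^{k+1}+G_l\big(V_l^{k+1}-V_l^k\big).\tag{4}$$

This is the two-grid scheme of [1, Theorem 1], applied to (2) with the end value stored as an extra node. Part 1 is the approximative block Jacobi smoother. After it, the last equation in (2) has the residual $Z_{l-1}^{k+1}-V_l^k$. Part 2 restricts this residual to $H_l$, performs the block Gauss–Seidel sweep
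$$\delta_l=G_l\big(\delta_{l-1}+Z_{l-1}^{k+1}-V_l^k\big),\qquad\delta_0=0,$$
on a level with one node, and adds $\delta_l$ to the end value.

Apart from $Q_\Delta$, two choices differ from common practice. The coarse operator is linear, so the FAS correction reduces to an ordinary one. Also, the correction is not interpolated to the stage values.

## 3. The Structure of the Quadrature Matrix

### 3.1 Identities and signs

Put $R=P_M-P_{M-1}$ and $T=P_M+P_{M-1}$. The Legendre recurrences give
$$tR'=MT,\qquad(1-t)T'=-MR.\tag{5}$$
Let $p_j=P_{M-1}(\tau_j)$. Then $T(\tau_j)=2p_j$ and $R'(\tau_j)=2Mp_j/\tau_j$, so the $p_j$ are nonzero and alternate in sign. With $r_j=1/(Mp_j)$ we have
$$\ell_j(t)=\frac{\tau_jR(t)}{2Mp_j(t-\tau_j)},\qquad\ell_j(0)=(-1)^{M-1}r_j,\qquad w_j=\tau_jr_j^2,\tag{6}$$
where the last identity is the classical formula for the Radau weights. By (1),
$$p_j^2\asymp\frac{j}{M\bar j},\qquad r_j^2\asymp\frac{\bar j}{Mj},\qquad\|p\|^2+\|r\|^2\lesssim\log M.\tag{7}$$
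We also need the weighted differentiation matrix $D_{ij}=w_i\ell_j'(\tau_i)$. The next lemma collects essentially known facts; compare [10, Chapter IV].

**Lemma 1.** *We have*
$$D_{ij}=\frac{r_ir_j\tau_j}{\tau_i-\tau_j}\quad(i\ne j),\qquad D_{ii}=\frac{\delta_{iM}-r_i^2}{2},\qquad D\mathbf 1=0,$$
$$B+B^T=\mathbf 1\mathbf 1^T+pp^T,\qquad DB=I-rp^T,\qquad B^{-1}=D+rr^T,\qquad0<\det B\le C^M .$$

*Proof.* The first line follows from (6), from $D_{ii}=\int_0^1\ell_i\ell_i'$ and from $\sum_j\ell_j=1$.

Given $g\in\mathbb R^M$, let $f$ be the polynomial of degree below $M$ with $w_jf(\tau_j)=g_j$, and let $Y(t)=\int_0^tf$. Then $Y(\tau_i)=(Bg)_i$ and $\int_0^1fP_{M-1}=p^Tg$. The coefficient of $P_M$ in $Y$ is therefore $\frac12p^Tg$, and the interpolant of $Y$ at the nodes is $\tilde Y=Y-\frac12(p^Tg)R$. It follows that
$$g^TBg=\int_0^1f\tilde Y=\tfrac12(\mathbf 1^Tg)^2+\tfrac12(p^Tg)^2,\qquad(DBg)_i=w_i\tilde Y'(\tau_i)=g_i-r_i\,p^Tg .$$
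Evaluating $\tilde Y$ at $0$ gives $r^TB=p^T$, and hence the formula for $B^{-1}$.

Finally, $Q$ maps the nodal values of $t^{n-1}$ to those of $t^n/n$ for $n\le M$. Thus $\det Q=\prod_j\tau_j/M!$. By (6) and (7), $\det B=\prod_j(M^2p_j^2)/M!\le C^MM^M/M!\le(Ce)^M$. ∎

The lemma shows that $\operatorname{diag}(1/\tau_j)B^{-1}$ is skew-symmetric off the diagonal and positive on it. Hence
$$\big\langle\operatorname{diag}(1/\tau_j)B^{-1}y,y\big\rangle\ge c_M\|y\|^2\tag{8}$$
with $c_M>0$ depending on $M$ only. Multiplying the first equation of (2) by this matrix gives a continuous, strongly monotone equation for $U_l$. So (2) has a unique solution; see also [10, Section IV.14].

The upper triangle of $B$ turns out to have a checkerboard sign pattern, with sizes governed by a Cauchy kernel.

**Lemma 2.** *For $i<j$,*
$$B_{ij}=p_ip_j(1+c_{ij}),\qquad c_{ij}=\theta_{ij}\,\frac{1-\tau_j}{\tau_j-\tau_i},$$
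*where*
$$\max\Big\{0,\;1-\frac{4\tau_j(1-\tau_i)}{M^2(\tau_j-\tau_i)^2}\Big\}\le\theta_{ij}\le1 .$$

*Proof.* We use Sonine's monotonicity argument [24, Section 7.3]. By (5), the function $T^2+tR^2/(1-t)$ has derivative $R^2/(1-t)^2\ge0$. Since $R(\tau_i)=0$, we get $|T|\le|T(\tau_i)|$ on $[0,\tau_i]$. Define
$$\mathcal I(h)=\frac1{T(\tau_i)}\int_0^{\tau_i}T'h=h(\tau_i)-\frac1{T(\tau_i)}\int_0^{\tau_i}Th',$$
where we used $T(0)=0$. For smooth, nonnegative and nondecreasing $h$, this gives $0\le\mathcal I(h)\le2h(\tau_i)$.

Take $h(t)=1/(\tau_j-t)$. By (5) and (6), $\ell_j/w_j=\frac12p_jT'\,\big(1+(1-\tau_j)h\big)$. Integration gives the stated form of $B_{ij}$, with $\theta_{ij}=\mathcal I(h)/h(\tau_i)\ge0$.

Using (5) twice and integrating by parts, we find
$$\int_0^{\tau_i}Th'=-\frac1M\int_0^{\tau_i}R\,(th')'=\frac1{M^2}\int_0^{\tau_i}T'h_1,\qquad h_1(t)=\frac{(1-t)(\tau_j+t)}{(\tau_j-t)^3}.$$
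So $\mathcal I(h)=h(\tau_i)-M^{-2}\mathcal I(h_1)$. The function $h_1$ is also nonnegative and nondecreasing on $[0,\tau_i]$. The bounds $0\le\mathcal I(h_1)\le2h_1(\tau_i)$ give the remaining two inequalities. ∎

We extend the coefficients by $c_{ji}=c_{ij}$ and $c_{ii}=0$.

### 3.2 The reflected sweep

We want $S=B_\Delta-B$ to be symmetric and positive semidefinite. Triangularity of $B_\Delta$ then fixes $S$ off the diagonal. Lemma 2 tells us how to choose the diagonal.

**Definition 2.** Let $d_i=2/(Mr_i^2+\|p\|^{-2})$, and let $S$ be the symmetric matrix with
$$x^TSx=\sum_{i<j}c_{ij}(p_ix_i-p_jx_j)^2+\sum_id_ix_i^2-(p^Tx)^2.\tag{9}$$
The *reflected sweep* is $Q_\Delta=(B+S)W$.

Since $\sum_ip_i^2/d_i=1$, the Cauchy–Schwarz inequality shows that $S\ge0$. By Lemma 2, $S_{ij}=-B_{ij}$ for $i<j$. So $Q_\Delta$ is lower triangular, and its entries are
$$(Q_\Delta)_{ij}=q_{ij}-\frac{w_j}{w_i}q_{ji}\quad(j<i),\qquad(Q_\Delta)_{ii}=q_{ii}+w_iS_{ii}>0 .$$

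**Remark 1.** For $M=2$,
$$Q=\begin{pmatrix}5/12&-1/12\\3/4&1/4\end{pmatrix},\qquad Q_\Delta=\begin{pmatrix}11/18&0\\1&5/14\end{pmatrix}.$$
The stiff limit $I-Q_\Delta^{-1}Q$ has spectral radius $13/55$, compared with $1/4$ for the implicit Euler sweep.

Let $J$ be the matrix with ones below the diagonal, $\frac12$ on it and zeros above it.

**Lemma 3.** *For the reflected sweep and all $x\in\mathbb R^M$:*

(a) $\|S\|+\|B-J\|\lesssim\log M$;

(b) $\|DSx\|^2\lesssim\log M\,\|x\|_S^2$;

(c) $\sum_iw_i(Dx)_i^2\lesssim\sum_iw_ix_i^2$.

*Proof.* (a) By Lemma 2, (1) and (7),
$$p_i^2c_{ij}\le\frac{p_i^2(1-\tau_i)}{|\tau_j-\tau_i|}\lesssim\frac1{|j-i|}\qquad(j\ne i).$$
Hence $\gamma=\max_ip_i^2\sum_jc_{ij}\lesssim\log M$. Since $d_i\le2\|p\|^2$, formula (9) gives $\|S\|\le2\gamma+2\|p\|^2$.

By Lemmas 1 and 2, the entries of $B-J$ are $p_ip_j(1+c_{ij})$ above the diagonal, $p_i^2/2$ on it and $-p_ip_jc_{ij}$ below it. Their moduli are bounded by the entries of the symmetric matrix $\big(|p_ip_j|(1+c_{ij})\big)$. Its norm is at most $\|p\|^2+\gamma$, because $\sum_{i,j}c_{ij}|p_ix_i||p_jx_j|\le\gamma\|x\|^2$.

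(b) Put $\sigma_i=\sqrt{\tau_i}$. By Lemma 1, $D=\operatorname{diag}(0,\dots,0,\frac12)+\Gamma-\Xi$, where
$$\Gamma_{ij}=\frac{r_i\sigma_i\,r_j\sigma_j}{\tau_i-\tau_j}\quad(i\ne j),\qquad\Gamma_{ii}=0,\qquad\Xi_{ij}=r_ir_j\frac{\sigma_j}{\sigma_i+\sigma_j}.$$
The weighted Hilbert inequality of Montgomery and Vaughan [20] states that, for complex $\xi_i$,
$$\Big|\sum_{i\ne j}\frac{\xi_i\overline{\xi_j}}{\tau_i-\tau_j}\Big|\le\frac{3\pi}2\sum_i\frac{|\xi_i|^2}{\min_{j\ne i}|\tau_i-\tau_j|}.$$
The matrix $\Gamma$ is skew-symmetric, and $(r_i\sigma_i)^2=w_i\lesssim\min_{j\ne i}|\tau_i-\tau_j|$. So $\|\Gamma\|\lesssim1$. Since $\|Sx\|^2\le\|S\|\,\|x\|_S^2$, only $\Xi Sx$ remains to be estimated.

Row $i$ of $\Xi$ is $r_iy^T$, with $y_j=r_j\chi_j$ and $\chi_j=\sigma_j/(\sigma_i+\sigma_j)$. We have $d_jr_j^2\le2/M$, $p_jy_j=\chi_j/M$ and $c_{mj}\le1/(\sigma_j^2-\sigma_m^2)$ for $m<j$. Therefore
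$$\|y\|_S^2\le2+\frac1{M^2}\sum_{m<j}\frac{(\chi_j-\chi_m)^2}{\sigma_j^2-\sigma_m^2}\le2+\Big(\frac1M\sum_j\frac{\sigma_i}{(\sigma_i+\sigma_j)^2}\Big)^2\lesssim1 .$$
The last step uses $\sigma_j\gtrsim j/M$ and comparison with an integral. Thus $|y^TSx|\lesssim\|x\|_S$ for every row, and $\|\Xi Sx\|^2\lesssim\|r\|^2\|x\|_S^2$.

(c) Let $f$ be the interpolant of $x$, so that $(Dx)_i=w_if'(\tau_i)$. We have $w_i^2\lesssim\tau_i(1-\tau_i)/M^2$ for $i<M$, and $w_M=M^{-2}$. By exactness of the quadrature rule,
$$\sum_iw_i^3f'(\tau_i)^2\lesssim M^{-2}\int_0^1t(1-t)f'^2+M^{-6}f'(1)^2\lesssim\int_0^1f^2=\sum_iw_ix_i^2 .$$
The second inequality follows by expanding $f$ in Legendre polynomials and using $(t(1-t)P_n')'=-n(n+1)P_n$ and $P_n'(1)=n(n+1)$. ∎

## 4. Convergence Analysis

In this section $Q_\Delta$ is the reflected sweep. For one sweep on step $l$, denote the errors by
$$e=U_l^{k+1}-U_l,\qquad g=\Phi_l^{k+1}-\Phi_l,\qquad g^-=\Phi_l^k-\Phi_l,\qquad v=V-V_l,\qquad z=Z_l^{k+1}-V_{l+1}.$$
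Subtracting (2) from (3) gives
$$e+Bg+S(g-g^-)=v\mathbf 1,\qquad z=v-\mathbf 1^Tg.\tag{10}$$
These relations are linear. The function $F$ enters only through lower bounds for $(e_m,g_m)$.

### 4.1 Monotone problems

**Lemma 4.** *Every solution of (10) satisfies*
$$|z|^2+\|g\|_S^2+2\langle e,g\rangle+|p^Tg|^2+\|g-g^-\|_S^2=|v|^2+\|g^-\|_S^2.\tag{11}$$
*If $(e_m,g_m)\ge0$ for all $m$, then, with $C_M$ depending on $M$ only,*
$$\|e\|+\|g\|\le C_M\big(|v|+\|g-g^-\|_S\big).\tag{12}$$

*Proof.* Pair the first equation of (10) with $2g$. Then (11) follows from the three identities
$$2\langle Bg,g\rangle=|\mathbf 1^Tg|^2+|p^Tg|^2,\qquad 2(v,\mathbf 1^Tg)-|\mathbf 1^Tg|^2=|v|^2-|z|^2,$$
$$2\langle S(g-g^-),g\rangle=\|g\|_S^2-\|g^-\|_S^2+\|g-g^-\|_S^2 .$$
For (12), put $s=S(g-g^-)-v\mathbf 1$ and $y=e+s=-Bg$. By (8),
$$c_M\|y\|^2\le-\sum_m\frac{(g_m,e_m+s_m)}{\tau_m}\le\frac{\|B^{-1}\|}{\tau_1}\|y\|\,\|s\| .$$
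So $y$, and with it $g$ and $e$, is bounded by a multiple of $\|s\|$. ∎

**Theorem 1.** *There are $\rho_M<1$ and $C_M$, depending on $M$ only, such that the following holds for the reflected sweep, every continuous monotone $F$, every time grid and every initial guess.*

(a) *For $L=1$, the SDC iterates satisfy*
$$\|\Phi_1^{k+1}-\Phi_1\|_S\le\rho_M\|\Phi_1^k-\Phi_1\|_S,\qquad\|U_1^{k+1}-U_1\|\le C_M\|\Phi_1^k-\Phi_1\|_S .$$

(b) *For every $L$, the block Gauss–Seidel iteration converges to the solution of (2). For all $k,l\ge1$,*
$$\|\Phi_l^k-\Phi_l\|^2+|Z_l^k-V_{l+1}|^2\le C_M\sum_{j\le l}\|\Phi_j^0-\Phi_j\|_S^2 .$$

*Proof.* (a) Here $v=0$, so (11) gives $\|g\|_S^2+\|g-g^-\|_S^2\le\|g^-\|_S^2$. By (12), both $\|g\|_S$ and $\|e\|$ are bounded by a multiple of $\|g-g^-\|_S$. This proves both claims.

(b) Write $g_j^k=\Phi_j^k-\Phi_j$. The value $z$ of each step is the value $v$ of the next. Summing (11) over the first $l$ steps therefore gives
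$$|Z_l^{k+1}-V_{l+1}|^2+\sum_{j\le l}\big(\|g_j^{k+1}\|_S^2+\|g_j^{k+1}-g_j^k\|_S^2\big)\le\sum_{j\le l}\|g_j^k\|_S^2 .$$
Together with (12), this yields the bound. It also shows that $\|g_j^{k+1}-g_j^k\|_S\to0$ as $k\to\infty$. Convergence now follows from (12) by induction on $l$. ∎

### 4.2 Parabolic problems

To obtain a rate, we bound the stored energy in (11) by the dissipated energy. Since (10) is linear, this can be done separately for each eigenvector of $A$, even when $F$ is nonlinear. A scalar estimate is therefore enough.

**Lemma 5.** *Let $a>0$, and let $e,g,x\in\mathbb R^M$ and $v\in\mathbb R$ satisfy $e+Bg+Sx=v\mathbf 1$. Put*
$$\mathcal D=a\sum_mw_me_m^2+\frac1a\sum_m\frac{g_m^2}{w_m}+(p^Tg)^2+\|x\|_S^2 .$$
*Then*
$$\|g\|^2\lesssim\mathcal D\log M,\qquad\|g\|_S^2+\frac{a}{1+a}v^2\lesssim\mathcal D\log^2M .$$

*Proof.* Let $\nu=(\sum_mw_me_m^2)^{1/2}(\sum_mg_m^2/w_m)^{1/2}$, so that $\nu\le\mathcal D$. Applying $D$ to the equation gives
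$$g=(p^Tg)r-De-DSx .$$
We multiply by $g^T$. Lemma 3(c) gives $|g^TDe|\lesssim\nu$, and (7) and Lemma 3(b) control the other two terms. Thus $\|g\|^2\lesssim\nu+\|g\|(\mathcal D\log M)^{1/2}$, which is the first claim. The bound for $\|g\|_S$ follows from Lemma 3(a).

To estimate $v$, put $Y_m=v-\sum_{i\le m}g_i$ and $y_m=(Y_{m-1}+Y_m)/2$. Then
$$y=v\mathbf 1-Jg=e+h,\qquad h=Sx+(B-J)g,\qquad\|h\|^2\lesssim\mathcal D\log^3M .$$
Since $Y_{i-1}^2-Y_i^2=2y_ig_i$, we have for every $m$
$$v^2\le Y_m^2+2\nu+2\|h\|\,\|g\|\le Y_m^2+C\mathcal D\log^2M .$$
Moreover, $Y_m=e_m+h_m-g_m/2$ and $w_m\lesssim1/M$. Hence
$$\sum_mw_mY_m^2\lesssim\frac{\mathcal D}{a}+\frac{\mathcal D\log^3M}{M}\lesssim\frac{\mathcal D}{a}+\mathcal D .$$
Averaging the bound for $v^2$ with the weights $w_m$ and multiplying by $a/(1+a)$ completes the proof. ∎

We now make two assumptions, with constants $\kappa,\eta\ge1$. The first says that the problem is parabolic:
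$$(F(t,x)-F(t,y),x-y)\ge\max\big\{\kappa^{-1}|x-y|_A^2,\ |F(t,x)-F(t,y)|_{A^{-1}}^2\big\}\tag{13}$$
for all $t,x,y$. The second is a weak approximation property of the coarse spaces:
$$|x|_l^2:=\min_{y\in H_l}\big(|x-y|^2+\Delta t_l|y|_A^2\big)\le\eta\,\Delta t_l|x|_A^2\qquad\text{for all }x\in H\text{ and all }l.\tag{14}$$

**Remark 2.** Consider $u_t-\nabla\cdot\mathbf a(t,x,\nabla u)=f$ on a polyhedral Lipschitz domain with homogeneous Dirichlet conditions. Assume that $\mathbf a$ is strongly monotone with constant $\alpha$ and Lipschitz continuous with constant $\beta$ in its last argument. For any conforming finite element space, (13) holds with $A=-(\beta^2/\alpha)\Delta_h$ and $\kappa=\beta^2/\alpha^2$.

Let $H_l\subset H$ consist of the piecewise linear functions on a shape-regular mesh of width $h_l$. Quasi-interpolation gives (14) with
$$\eta=C'\max_l\Big(1+\frac{\alpha h_l^2}{\beta^2\Delta t_l}\Big),$$
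where $C'$ depends on the dimension and the shape regularity. Neither elliptic regularity nor smoothness in $t$ or $x$ is needed, and the fine mesh may be arbitrarily fine.

**Theorem 2.** *Assume (13) and (14). For the algorithm of Section 2.3 with the reflected sweep, put*
$$E^k=\sum_{l=1}^L\big(\|\Phi_l^k-\Phi_l\|_S^2+|V_l^k-V_l|_l^2\big).$$
*There is an absolute constant $c>0$ such that, for all $N$, $L$ and $M\ge2$, all time grids and all initial guesses,*
$$E^{k+1}\le\Big(1-\frac{c}{\kappa\eta\log^2M}\Big)E^k .$$
*Moreover,*
$$\max_{l\le L+1}|V_l^{k+1}-V_l|^2\le E^k,\qquad\sum_{l,m}\Delta t_lw_m|U_{l,m}^{k+1}-U_{l,m}|_A^2\le\kappa E^k .$$

*Proof.* **The coarse norm.** The operator $G_l$ is self-adjoint, $0\le G_l\le I$, and $|x|_l^2=((I-G_l)x,x)$. Let $A_l=\Delta t_lA(I+\Delta t_lA)^{-1}$. Minimizing over all of $H$ in (14) gives the value $(A_lx,x)$. We claim that
$$(A_lx,x)\le|x|_l^2\le(1+\eta)(A_lx,x).\tag{15}$$
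The left inequality holds because $H_l\subset H$. For the right one, note that every $y\in H$ satisfies
$$|x|_l\le|x-y|_l+|y|_l\le|x-y|+\sqrt{\eta\Delta t_l}\,|y|_A .$$
Now apply the Cauchy–Schwarz inequality and minimize over $y$. The left inequality in (15) also implies
$$(I-G_l)^{-1}\le I+(\Delta t_lA)^{-1}.\tag{16}$$

**Decrease of the energy.** Write $v_l^k=V_l^k-V_l$. Fix $l$, use the notation of (10) with $v=v_l^k$, and put $\psi=\mathbf 1^Tg$. By (13) and $\sum_mw_m=1$,
$$\Delta t_l\sum_mw_m|e_m|_A^2\le\kappa\langle e,g\rangle,\qquad\frac{|\psi|_{A^{-1}}^2}{\Delta t_l}\le\sum_m\frac{|g_m|_{A^{-1}}^2}{\Delta t_lw_m}\le\langle e,g\rangle.\tag{17}$$
The coarse step (4) can be written as
$$v_{l+1}^{k+1}=G_lv_l^{k+1}+(I-G_l)y,\qquad y=v-(I-G_l)^{-1}\psi .$$
For any $x$ and $y$ we have $|G_lx+(I-G_l)y|^2\le(G_lx,x)+|y|_l^2$, since the difference of the two sides is $(G_l(I-G_l)(x-y),x-y)\ge0$. By (16) and (17),
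$$|y|_l^2\le|v|_l^2-2(v,\psi)+|\psi|^2+\langle e,g\rangle=|v|_l^2+|z|^2-|v|^2+\langle e,g\rangle .$$
We insert (11) and use $(G_lx,x)=|x|^2-|x|_l^2$. The result is
$$|v_{l+1}^{k+1}|^2-|v_l^{k+1}|^2+|v_l^{k+1}|_l^2+\|g\|_S^2+\mathcal D_l\le|v_l^k|_l^2+\|g^-\|_S^2,\tag{18}$$
where
$$\mathcal D_l=\langle e,g\rangle+|p^Tg|^2+\|g-g^-\|_S^2 .$$
The first two terms of (18) telescope, and $v_1^{k+1}=0$. Summing over the first $l$ steps gives $|v_{l+1}^{k+1}|^2\le E^k$. Summing over all steps gives
$$E^{k+1}+\sum_l\mathcal D_l\le E^k.\tag{19}$$
With (17), this proves the last two assertions of the theorem.

**The rate.** Expand (10) in an orthonormal eigenbasis of $A$. Apply Lemma 5 to each component, with $x=g-g^-$ and with $a$ the corresponding eigenvalue of $\Delta t_lA$. By (17), the quantities $\mathcal D$ of all components add up to at most $(\kappa+1)\mathcal D_l$. Therefore
$$\|g\|_S^2+(A_lv,v)\lesssim\kappa\,\mathcal D_l\log^2M .$$
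We combine this with (15) and with $\|g^-\|_S^2\le2\|g\|_S^2+2\mathcal D_l$. Summation over $l$ yields $E^k\lesssim\kappa\eta\log^2M\sum_l\mathcal D_l$, and (19) gives the contraction. ∎

**Remark 3.** The quantity $E^0$ does not hide a dependence on the mesh. Take the initial guess $\Phi_l^0=0$ and $V_l^0=0$. The solution of (2) itself satisfies (10) with $g^-=g$, so (11) gives $\sum_l|p^T\Phi_l|^2\le|u_0|^2+2\sum_l|\langle U_l,\Phi_l\rangle|$. Lemma 5 with $x=0$ then yields
$$E^0\lesssim\eta\log^2M\Big(|u_0|^2+\sum_{l,m}\Delta t_lw_m\big(|U_{l,m}|_A^2+|F_{l,m}|_{A^{-1}}^2\big)\Big),$$
where $F_{l,m}$ is the value of $F$ at the stage $U_{l,m}$. The bracket is the squared natural parabolic norm of the collocation solution.

## 5. Optimality

We now let $Q_\Delta$ be any real lower triangular matrix, again with $S=B_\Delta-B$. We show that a weak stability requirement already forces the factor $\log^2M$.

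### 5.1 Unconditionally stable sweeps

**Definition 3.** Consider the problems $F(t,u)=\Omega(t)u$ on $t\ge0$, where $\Omega$ is a smooth, bounded family of skew-symmetric matrices of any size, and let $\Delta t_l=1$. We call $Q_\Delta$ *unconditionally stable* if, for every such problem, every $u_0$ and every bounded initial guess $(\Phi_l^0)_l$, the block Gauss–Seidel iterates $\Phi_l^k$ and $Z_l^k$ grow at most polynomially in $k$ and $l$. The end values may be computed by quadrature as in (3), or taken from the last node, $Z_l^k=U_{l,M}^k$, as in [1].

**Lemma 6.** *If $Q_\Delta$ is unconditionally stable with either choice of end value, then*
$$|p^Tx|^2+2\operatorname{Re}\big((1-\zeta)\,x^*Sx\big)\ge0\qquad\text{for all }x\in\mathbb C^M,\ |\zeta|\le1.\tag{20}$$

*Proof.* Identifying $\mathbb C^n$ with $\mathbb R^{2n}$, we may use skew-Hermitian coefficients. Their values at the nodes can be prescribed freely, as long as they stay bounded. Fix $\zeta\notin\mathbb R$ with $|\zeta|<1$, and put $B_\zeta=B+(1-\zeta)S$. For skew-Hermitian matrices $\Omega_1,\dots,\Omega_M$, consider the system
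$$U+B_\zeta g=v\mathbf 1,\qquad g_m=w_m\Omega_mU_m.\tag{21}$$
Its output $z$ is $v-\mathbf 1^Tg$ or $U_M$, according to the choice of end value.

The system (21) is uniquely solvable. Otherwise it has a solution with $v=0$ and $g\ne0$. Then $\Phi_1^k=\zeta^{-k}g$ is an exponentially growing sequence of iterates for $u_0=0$.

Next we show that $|z|\le|v|$. Otherwise $z=\lambda\Theta v$ with $\lambda>1$ and a unitary matrix $\Theta$. Use the coefficients $\Theta^{l-1}\Omega_m\Theta^{1-l}$ on step $l$, and start from $u_0=v$ and $\Phi_l^0=0$. For each sequence of iterates form $\hat x=(1-\zeta)\sum_{k\ge1}\zeta^{k-1}x^k$. By stability these sums converge, and $\hat Z_l$ grows at most polynomially in $l$. On step $l$ they satisfy (21) with the rotated coefficients, input $\hat Z_{l-1}$ and output $\hat Z_l$. By uniqueness, $\hat Z_l=\lambda^l\Theta^lv$, which is a contradiction.

Now take linearly independent $g_1,\dots,g_M\in\mathbb C^{M+1}$. Choose $v$ outside their span such that $U=v\mathbf 1-B_\zeta g$ satisfies $\operatorname{Re}(U_m,g_m)=0$ for all $m$. This prescribes the real parts of $(v,g_m)$ and leaves their imaginary parts free. Each $U_m$ is nonzero, and (21) holds with the skew-Hermitian matrices
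$$w_m\Omega_m=\frac{g_mU_m^*-U_mg_m^*}{|U_m|^2}+(g_m^*U_m)\frac{U_mU_m^*}{|U_m|^4}.$$
Hence $|z|\le|v|$ for all these choices.

Suppose that the end value is taken from the last node. Then $z=v-\sum_m\big(1+(1-\zeta)S_{Mm}\big)g_m$. As the imaginary parts of $(v,g_m)$ vary, $|v|^2-|z|^2$ is unbounded below unless all coefficients in this sum are real. So the last row of $S$ vanishes, and the two choices of end value coincide.

In either case, therefore, $z=v-\mathbf 1^Tg$. Pairing (21) with $g$ gives
$$0\le|v|^2-|z|^2=|p^Tg|^2+2\operatorname{Re}\big((1-\zeta)\langle Sg,g\rangle\big).$$
By continuity, the expression on the right is nonnegative for all $g$ and all $|\zeta|\le1$. Taking $g_m$ to be $x_m$ times a fixed unit vector gives (20). ∎

Inequality (20) and the sign pattern of Lemma 2 force the diagonal of $Q_\Delta$ to be large.

**Lemma 7.** *If $Q_\Delta$ is unconditionally stable, then $S-S^T$ has rank at most two. For all sufficiently large $M$, moreover, $\det B_\Delta\ge(c\log M)^M$.*

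*Proof.* Put $\sigma=x^*Sx$ and $\omega=|p^Tx|^2$. Then (20) says that $\omega+2\operatorname{Re}\sigma\ge2|\sigma|$. It follows that
$$\operatorname{Re}\sigma\ge-\omega/4,\qquad(\operatorname{Im}\sigma)^2\le\omega\,(\operatorname{Re}\sigma+\omega/4).\tag{22}$$
In particular, the form of $S-S^T$ vanishes on the orthogonal complement of $p$. This gives the rank bound.

Let $b_i=(B_\Delta)_{ii}=\frac12+\frac12p_i^2+S_{ii}$. Apply (22) to the $i$th unit vector, and then to the vector with entries $1$ and $\mathrm i$ in positions $i$ and $j$. We obtain
$$b_i\ge\tfrac12,\qquad(S_{ij}-S_{ji})^2\le(p_i^2+p_j^2)(b_i+b_j).\tag{23}$$

Let $n$ be the power of two in $(M^{1/8}/2,\,M^{1/8}]$. Divide all but $O(M^{3/4})$ of the indices into windows of $n$ consecutive indices $j$ with $\min(j,\bar j)\ge M^{3/4}$. For $i<j$ in one window, (1), (7) and Lemma 2 give
$$p_i^2+p_j^2\lesssim M^{-3/4},\qquad|B_{ij}|\ge\frac c{j-i}-\frac C{(j-i)^3}.\tag{24}$$

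Fix a window. On it, put $y_i=1/b_i\in(0,2]$ and $x_i=y_i\operatorname{sign}p_i$, and let both vanish elsewhere. Write $\mu=\sum_iy_i$. For $i<j$ we have $S_{ij}=-B_{ij}$, and $B_{ij}$ has the sign of $p_ip_j$. Hence
$$x^TSx=\sum_iS_{ii}y_i^2-2\sum_{i<j}|B_{ij}|y_iy_j+\sum_{i<j}(S_{ji}-S_{ij})x_ix_j .$$
The first sum is at most $\mu$. By (23) and (24), the last sum is $O(n^2M^{-3/8})=O(1)$. Also $\omega\lesssim n^2M^{-3/4}\lesssim1$, so (22) gives $\sum_{i<j}|B_{ij}|y_iy_j\lesssim\mu+1$. Using (24) and $y_j\le2$, we conclude that
$$\sum_{i,j}\frac{y_iy_j}{1+|i-j|}\lesssim\mu+1.\tag{25}$$

For $s=0,\dots,\log_2n$, cut the window into blocks of length $2^s$. By the Cauchy–Schwarz inequality, $2^{-s}$ times the sum of the squared block sums of $y$ is at least $\mu^2/n$. We add these inequalities over $s$. A product $y_iy_j$ occurs only when $2^s\ge1+|i-j|$, so its total coefficient is at most $2/(1+|i-j|)$. With (25) we get $(\mu^2/n)\log n\lesssim\mu+1$, and therefore $\mu\lesssim n/\log M$.

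By the inequality of arithmetic and geometric means, the product of the $b_i$ over the window is at least $(n/\mu)^n\ge(c\log M)^n$. The remaining $O(M^{3/4})$ diagonal entries are at least $\frac12$. For large $M$ they only change the constant $c$. ∎

**Corollary 1.** *For all sufficiently large $M$, the implicit Euler sweep is not unconditionally stable. The same holds for every sweep for which $I-Q_\Delta^{-1}Q$ is nilpotent, including the LU sweep.*

*Proof.* For the implicit Euler sweep, $b_j=(\tau_j-\tau_{j-1})/w_j\lesssim1$, with $\tau_0=0$. In the nilpotent case, $\det B_\Delta=\det B$. In both cases $\det B_\Delta\le C^M$, which is incompatible with Lemma 7. ∎

### 5.2 The stiff limit

For $F(t,u)=\lambda u$ and $\lambda\to\infty$, the SDC iteration matrix tends to $K=I-Q_\Delta^{-1}Q$. Its spectral radius alone does not determine the iteration count, because transient growth can be large. We therefore bound its powers.

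**Theorem 3.**

(a) *The reflected sweep, with the end value in (3), is unconditionally stable. For all $k\ge0$ it satisfies*
$$\|K^k\|\le CM\log M\,\Big(1-\frac c{\log^2M}\Big)^k .$$

(b) *There is an absolute constant $C$ such that, for every $a>0$ and all $M\ge M_0(a)$, the following holds. If a real lower triangular $Q_\Delta$ is unconditionally stable and $\|K^k\|\le M^a\rho^k$ for all $k\ge0$, then*
$$\rho\ge1-\frac C{\log^2M}.$$

*Proof.* We work with $\tilde K=WKW^{-1}=B_\Delta^{-1}S$. The condition number of $W$ is $O(M)$.

(a) For a skew-symmetric problem, the solution of (2) satisfies the hypotheses of Lemma 4 with $g^-=g$. So $V_l$ and $\Phi_l$ are bounded in $l$. By Theorem 1(b), the iterates are then $O(\sqrt l)$, uniformly in $k$.

The relation $g=\tilde Kg^-$ is (10) with $e=0$ and $v=0$. Letting $a\to\infty$ in Lemma 5 and using (11), we obtain
$$\|g\|^2\lesssim\log M\,\big(\|g^-\|_S^2-\|g\|_S^2\big).$$
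Since $\|S\|\lesssim\log M$, this implies both $\|g\|_S\le(1-c/\log^2M)\|g^-\|_S$ and $\|g\|^2\lesssim\log M\,\|g^-\|_S^2$. The bound on $K^k$ follows.

(b) We may assume that $\rho\le1-1/\log^2M$. Put $\varepsilon=M^{-1/2}$ and $X=B^{-1}S=\sum_{k\ge1}\tilde K^k$. For large $M$ we have $(1+\varepsilon)\rho\le1-1/(2\log^2M)$, and
$$(I-\varepsilon X)^{-1}=(I-\tilde K)\sum_{k\ge0}(1+\varepsilon)^k\tilde K^k .$$
So $X$ and $(I-\varepsilon X)^{-1}$ are bounded in norm by $M^{C_a}$, where $C_a$ denotes constants depending on $a$ only. By Lemmas 1 and 2, the same is true of $B$ and $B^{-1}$, and hence of $S=BX$.

The matrix $Y=B+B^T+\varepsilon(S-S^T)$ has rank at most four, by Lemmas 1 and 7. Since $B+\varepsilon S=Y-(B-\varepsilon S)^T$,
$$\left|\frac{\det(I+\varepsilon X)}{\det(I-\varepsilon X)}\right|=\big|\det\big(I-(B-\varepsilon S)^{-T}Y\big)\big|\le M^{C_a}.$$
The eigenvalues $\nu_i$ of $X$ satisfy $|\nu_i|\le\rho/(1-\rho)\le\log^2M$. For $|\xi|\le\frac12$ we have $\log|(1+\xi)/(1-\xi)|\ge2\operatorname{Re}\xi-|\xi|^3$. Taking logarithms therefore gives, for $M\ge M_0(a)$,
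$$2\sum_i\operatorname{Re}\nu_i\le C_a\sqrt M\log M+\log^6M\le M .$$

The eigenvalues of $K$ are $\lambda_i=\nu_i/(1+\nu_i)$, and
$$0<1-\rho^2\le1-|\lambda_i|^2=\frac{1+2\operatorname{Re}\nu_i}{|1+\nu_i|^2}.$$
The numerators are positive and have mean at most $2$, so their product is at most $2^M$. By Lemmas 1 and 7,
$$\prod_i|1+\nu_i|=\frac{\det B_\Delta}{\det B}\ge(c\log M)^M .$$
Multiplying over $i$ and taking the $M$th root gives $1-\rho^2\le2/(c\log M)^2$. ∎

The stiff limit is a limit of the problems in Theorem 2, with $L=1$, $A=\lambda$ and $\kappa=\eta=1$. So the factor $\log^2M$ in that theorem cannot be improved either.

## 6. Conclusion and Outlook

After scaling by the weights, the Radau quadrature matrix is skew-symmetric up to rank two, and its upper triangle has a checkerboard sign pattern. These two facts produce a triangular sweep that differs from the scaled matrix by a symmetric positive semidefinite one. The resulting energy identity gives convergence of SDC for all continuous monotone problems. Combined with a linear coarse correction of the end values, it gives a global rate for two-level PFASST under (13) and (14). The same sign pattern shows that unconditional stability, with polynomially bounded transients, costs a factor $\log^2M$ in the stiff limit. Several questions remain open.

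**Standard components.** Theorem 2 does not cover a nonlinear FAS coarse operator or the interpolation of corrections to the stage values. Corollary 1 concerns large $M$ and norm-preserving problems. It does not exclude good behavior of the usual sweeps for few nodes or for diffusion.

**Removing the logarithm.** Theorem 3 applies to a fixed, real, triangular and unconditionally stable sweep. It leaves open sweeps designed for a narrower class of problems, sweeps that change with the iteration, and Krylov acceleration. For linear self-adjoint problems, non-triangular preconditioners that are robust in the degree are known [23].

**Multiple levels.** The serial part (4) is a linear implicit Euler recurrence on the coarse spaces, and we solve it exactly. Whether it can be replaced by one cycle of a hierarchy that also coarsens in time, without losing the global rate, is open.

**Constants.** We have not tracked the absolute constants or run experiments. Any diagonal that keeps $S$ positive semidefinite preserves Theorem 1, with constants depending on that choice. This leaves room for optimization at the small values of $M$ used in practice.
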